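# An Elementary Proof of Complementary Slackness for Row- and Column-Finite Packing and Covering Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider infinite packing and covering linear programs whose matrix has finitely many non-zero entries in each row and column. Rademacher, Toriello and Vielma showed that if every finite truncation has complementary primal and dual solutions with values in prescribed closed sets containing zero, then so does the infinite pair. We give a short proof, valid for index sets of any cardinality, whose only analytic tool is a diagonal subsequence. It uses no product topology, no bounds on the variables and no comparison of objective values, and it does not need the closed sets to contain zero.

## 1 Introduction

Many min-max theorems of combinatorial optimization pair a packing problem with a covering problem. When the problems are infinite, both optimal values may be infinite, and their equality says little. Complementary slackness remains informative, because it constrains each row and column separately. It is in this form that König's Theorem extends to infinite bipartite graphs [1].

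Rademacher, Toriello and Vielma [7] adopt complementary slackness as the definition of optimality for infinite packing and covering linear programs (LPs). Their main result [7, Theorem 11] concerns matrices with finitely many non-zeros in each row and column. It produces a complementary pair for the infinite problem from unrelated complementary pairs for its finite truncations, and it preserves restrictions such as integrality. The proof uses optimality to confine the finite solutions to a box of possibly uncountable dimension. It then applies Tychonoff's Theorem to a family of closed subsets of this box with the finite intersection property.

In this paper we prove the theorem without the box or its topology. Two observations make this possible. First, the problem splits into independent countable pieces, so ordinary sequences suffice. Second, these sequences do not have to be bounded. If a covering variable tends to infinity, then in the limit every constraint containing it is slack and has multiplier zero, so any sufficiently large finite value can take its place. The resulting proof has three paragraphs. It also covers zero costs, for which the box used in [7] can be too small.

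Section 2 sets up the problem and discusses related work. Section 3 contains the theorem and its proof. In Section 4 we compare the argument with the earlier one.

## 2 Definitions and Previous Work

We follow the setting of [7]. An infinite sum of non-negative numbers means the supremum of its finite partial sums.

**Definition 1 (Packing-Covering Pair).** Let $I$ and $J$ be disjoint sets of any cardinality, whose elements we call *rows* and *columns*. Given $A=(a_{ij})\in\mathbb{R}_+^{I\times J}$, $b\in\mathbb{R}_+^I$ and $c\in\mathbb{R}_+^J$, the covering and packing problems are

$$
(P)\qquad \inf\Big\{\sum_{j\in J}c_jx_j \;:\; x\in\mathbb{R}_+^J,\quad \sum_{j\in J}a_{ij}x_j\ge b_i\ \ \forall\, i\in I\Big\},
$$

$$
(D)\qquad \sup\Big\{\sum_{i\in I}b_iy_i \;:\; y\in\mathbb{R}_+^I,\quad \sum_{i\in I}a_{ij}y_i\le c_j\ \ \forall\, j\in J\Big\}.
$$

The *support graph* of $A$ has vertex set $I\cup J$ and an edge $ij$ whenever $a_{ij}>0$. We write $N(k)$ for the set of neighbors of a vertex $k$.

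We need one fact from elementary analysis. Every sequence of non-negative reals has a monotone subsequence, which has a limit in $[0,\infty]$. Hence, by the diagonal argument, countably many such sequences have limits in $[0,\infty]$ along a common subsequence.

Complementary slackness for fractional matchings and covers in infinite graphs and hypergraphs is studied in [2, 3]; see [6] for more recent work on equality of the optimal values. The proof in [7] extends that of Aharoni and Holzman [2, Theorem 3.4], and is the only earlier proof of the general theorem that we know. The work closest to ours in method is that of Romeijn, Smith and Bean [9] and Romeijn and Smith [8]. They obtain complementary solutions of countable LPs as limits of solutions of finite truncations, and we borrow this idea.

Two other devices we use are standard. One is treating a locally finite graph one countable component at a time (see [5, Chapter 8] for background). The other is writing a complementarity condition as an equation involving a minimum [4]. Our contribution is to combine these with limits in $[0,\infty]$ and to observe that infinite coordinates can be replaced afterwards.

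## 3 LP Duality

For real $u$ and $v$, the equation $\min\{u,v\}=0$ says that both are non-negative and at least one is zero. Feasibility and complementary slackness together therefore amount to one equation per row and one per column, and the following restates [7, Definition 5].

**Definition 2 (CS Optimality).** A pair $(x,y)\in\mathbb{R}^J\times\mathbb{R}^I$ is *CS optimal* for $(P)/(D)$ if

$$
\min\Big\{y_i,\ \sum_{j\in N(i)}a_{ij}x_j-b_i\Big\}=0\qquad\forall\, i\in I, \tag{$R_i$}
$$

$$
\min\Big\{x_j,\ c_j-\sum_{i\in N(j)}a_{ij}y_i\Big\}=0\qquad\forall\, j\in J. \tag{$C_j$}
$$

**Assumption 1 (Row and Column Finiteness).** The set $N(k)$ is finite for every $k\in I\cup J$.

**Definition 3 (Truncation).** For finite $U\subseteq J$, let $I(U):=\{i\in I: N(i)\subseteq U\}$. The *truncation* $(P(U))/(D(U))$ is the packing-covering pair obtained by restricting $A$, $b$ and $c$ to the rows $I(U)$ and the columns $U$.

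We can now state the theorem. It is [7, Theorem 11] with two hypotheses omitted: that $0\in F,G$, and a boundedness assumption discussed in Section 4.

**Theorem 4.** *Let Assumption 1 hold and let $F,G\subseteq\mathbb{R}$ be closed. If $(P(U))/(D(U))$ has a CS optimal pair in $F^U\times G^{I(U)}$ for every finite $U\subseteq J$, then $(P)/(D)$ has a CS optimal pair in $F^J\times G^I$.*

*Proof.* No equation in Definition 2 links two components of the support graph, so it suffices to solve the equations of a single component $K$. Fix a vertex of $K$. The balls around it are finite and exhaust $K$, so $K$ is countable. Let $U_n$ be the set of columns in the ball of radius $n$, and let $(x^n,y^n)$ be a pair given by the hypothesis for $U_n$. Since neighborhoods are finite, each vertex of $K$ lies in $U_n\cup I(U_n)$, together with all its neighbors, for all large $n$. Its equation is then also an equation of the truncation, so $(x^n,y^n)$ satisfies it.

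Pass to a diagonal subsequence along which $x^n_j\to x_j\in[0,\infty]$ and $y^n_i\to y_i\in[0,\infty]$ for all columns $j$ and rows $i$ of $K$. The equations of $K$ hold in the limit, because their sums have finitely many terms and positive coefficients, so neither $\infty-\infty$ nor $0\cdot\infty$ occurs. Every finite $x_j$ lies in $F$ and every finite $y_i$ lies in $G$, as these sets are closed.

It remains to replace the infinite coordinates. If $y_i=\infty$, then $N(i)=\varnothing$, since $(C_j)$ would fail for any $j\in N(i)$. Thus $y_i$ occurs only in $(R_i)$, which says $b_i=0$, and any of the values $y_i^n\in G$ can replace it. If $x_j=\infty$, then $F$ is unbounded above, $(C_j)$ says that column $j$ has zero slack, and $(R_i)$ says that $y_i=0$ for every $i\in N(j)$. Replace each such $x_j$ by a non-negative $t_j\in F$ with $a_{ij}t_j\ge b_i$ for the finitely many $i\in N(j)$. After all these replacements, $(C_j)$ reads $\min\{t_j,0\}=0$, and for $i\in N(j)$ equation $(R_i)$ reads $\min\{0,s_i\}=0$ with slack $s_i\ge a_{ij}t_j-b_i\ge0$. Both are true, and no other equation contains $x_j$. $\square$

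## 4 Comparison with the Earlier Proof

Both proofs pass from finite solutions to an infinite one by a form of compactness. Ours dispenses with three steps of the proof in [7].

i) **The product space.** The earlier proof defines a subset of an arbitrary product of intervals for each finite $U\subseteq J$. It needs these subsets to be closed and non-empty and to have the finite intersection property, and it needs Tychonoff's Theorem. We only take limits of sequences of numbers in equations with finitely many terms. (We still choose a solution for each component, so we make no claim of avoiding the axiom of choice.)

ii) **The extension by zeros.** The earlier proof pads each finite solution with zeros, and needs the result to satisfy dual feasibility and complementary slackness for the infinite problem. We use an equation only once it belongs to the truncation. This is why $F$ and $G$ need not contain zero.

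iii) **The bounds.** The earlier proof assumes that
$$g_j:=\sup_{i\in N(j)}b_i/a_{ij}\qquad\text{and}\qquad h_i:=\sup_{j\in N(i)}c_j/a_{ij}$$
are finite [7, Assumption 2]. It works in the box $0\le x\le g$, $0\le y\le h$, and justifies $x\le g$ by the optimality of complementary solutions of a finite LP. Finiteness of $g$ and $h$ already follows from Assumption 1, so omitting that hypothesis adds no generality. The gain is that we prove no bound and never use the objective functions.

The third step is more delicate than it appears, because optimality does not imply $x_j\le g_j$ when $c_j=0$.

**Example 5.** Take the covering constraints $2x_j+2x_{j+1}\ge1$ for $j\in\mathbb{N}$, with $c=0$ and $F=G=\mathbb{Z}$. For each finite $U$, setting $x_j=|U|$ for all $j\in U$ and $y=0$ gives a CS optimal pair for the truncation, and all hypotheses of [7, Theorem 11] hold. However, $g_j=1/2$ for every $j$, so the box contains no feasible integral point. In the proof of Theorem 4, these finite solutions tend to $x\equiv\infty$, $y=0$. The last paragraph of the proof, with $t_j=1$, then gives the CS optimal pair $x\equiv1$, $y=0$.

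The earlier argument can be repaired by enlarging the box according to $F$ and modifying the finite solutions to fit inside it. Allowing infinite limits makes that additional work unnecessary.
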